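# A SHORT PROOF OF A CORRECTED OPTIMALITY THEOREM FOR TWO-STAGE FINITE-DIFFERENCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the two-stage central finite-difference scheme of Li and Lam (2020), which tunes its perturbation size from a pilot sample. Their main theorem asserts that the mean squared error matches that of an oracle to first order as the pilot fraction shrinks. As printed, it is false: for a cubic with Gaussian noise, this error is infinite. We give a short, elementary proof of a corrected theorem. All the original conclusions hold once the perturbation size is clipped to an explicit interval. Without clipping, they hold conditionally on a pilot event whose probability tends to one. We assume three continuous derivatives, a nonzero third derivative, and a noise variance that is continuous and positive at the point of interest. We also require either uniform integrability of the squared noise or variance estimation at that point itself, and show that this requirement cannot simply be dropped.

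## 1 INTRODUCTION

This paper concerns the estimation of a derivative from noisy function values by central finite differences (CFD); see Fu (2006) for background. With $n$ pairs of simulation runs, a perturbation size of order $n^{-1/6}$ gives a mean squared error (MSE) of order $n^{-2/3}$ (Fox and Glynn 1989, Zazanis and Suri 1993). The best constant in the perturbation size depends on the third derivative and the noise variance, both of which are unknown.

Li and Lam (2020) estimate these two quantities from a pilot sample and plug them in, a scheme they call Estimation-Minimization CFD (EM-CFD). Their main result, Theorem 3 in that paper, expands the MSE and concludes that it is nearly optimal to first order. The argument uses a fifth-order Taylor expansion, a five-dimensional central limit theorem, the delta method and the strong law of large numbers. Liang et al. (2024) develop a bootstrap variant that reuses the pilot runs. The closest later work is Li et al. (2026), who describe the 2020 proofs as incomplete. They report oracle optimality for a different pilot, built on two perturbation sizes, in a setting with five derivatives and a power-law condition on the variance. Their proofs are in an electronic companion that we have not examined, and we make no claim about that scheme. Two-stage plug-in tuning is much older in density estimation (Woodroofe 1970, Krieger and Pickands 1981).

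The 2020 theorem cannot be proved as printed, for two reasons. First, the estimated third derivative appears in a denominator and can be close to zero, which can make the MSE infinite. Second, continuity of the noise variance does not make the pilot variance estimate consistent. We therefore prove a corrected statement. For the first problem, we either clip the perturbation size or condition on the event that clipping is unnecessary. For the second, we either assume uniform integrability or estimate the variance at the point of interest. We keep the nondegeneracy conditions of the original setting, namely a nonzero third derivative and a positive variance. With these repairs we obtain every conclusion of the original theorem, over its whole range of pilot scales, with three derivatives in place of five.

The proof is short because it needs only one-sided bounds. No perturbation size beats the oracle in the leading terms of the MSE, so an upper bound suffices. Each of the two leading terms is a concave power of a ratio of pilot estimates. Jensen's inequality handles the numerator, and Chebyshev's inequality keeps the denominator from being small. No limit distribution or almost sure convergence is used. Clipping a pilot estimate is a standard safeguard in kernel smoothing (e.g., Abramson 1982), and our truncation of squared outputs comes from the classical proof of the weak law. The scheme itself, and the insight that a rough pilot is enough, are due to Li and Lam (2020).

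Section 2 gives the assumptions and Section 3 describes the procedure. Section 4 bounds the two pilot estimates, and Section 5 proves the main theorem. Section 6 contains the counterexamples, which the proof does not use, and Section 7 concludes.

## 2 SETTING AND ASSUMPTIONS

A simulation run at $x\in\mathbb R$ returns $\hat f(x)$, with mean $f(x)$ and finite variance $\sigma^2(x)$. Each run uses fresh, independent randomness. The target is $\theta=f^{(1)}(x_0)$. Write $B=f^{(3)}(x_0)/6$ and $\sigma^2=\sigma^2(x_0)$.

**Assumption 1** The function $f$ is three times continuously differentiable near $x_0$, with $B\neq0$. Moreover, $\sigma^2(x)\to\sigma^2>0$ as $x\to x_0$.

Li and Lam (2020) impose $B\ne0$ in their Section 2. Positivity of $\sigma^2$ is implicit there, since the oracle perturbation size would otherwise be zero.

Let $y(\delta)=\hat f(x_0+\delta)-\hat f(x_0-\delta)$, formed from two independent runs even when $\delta=0$. By Assumption 1 and Taylor's theorem, as $\delta\to0$,

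$$\mathbb E[y(\delta)]=2\theta\delta+2B\delta^3+o(|\delta|^3),\qquad Var(y(\delta))\to2\sigma^2. \tag{1}$$

For $\delta>0$, CFD averages $N$ independent copies of $y(\delta)/(2\delta)$. Its MSE and the leading part of that MSE are

$$R_N(\delta)=\left(\frac{\mathbb E[y(\delta)]}{2\delta}-\theta\right)^2+\frac{Var(y(\delta))}{4N\delta^2},\qquad Q_N(\delta)=B^2\delta^4+\frac{\sigma^2}{2N\delta^2}.$$

Comparing them term by term with (1) gives

$$R_N(\delta)/Q_N(\delta)\to1\quad\text{as }\delta\downarrow0,\text{ uniformly in }N. \tag{2}$$

By the arithmetic-geometric mean inequality, for every $\delta>0$,

$$Q_N(\delta)\ge C_*N^{-2/3},\qquad C_*=3\left(B^2\sigma^4/16\right)^{1/3}, \tag{3}$$

with equality at $\delta=(\sigma^2/(4NB^2))^{1/6}$. The oracle benchmark for a budget of $n$ pairs is thus $\mathrm{MSE}_{\rm opt}=C_*n^{-2/3}(1+o(1))$.

The next condition is a form of uniform integrability. It is needed only when $\sigma^2$ is estimated from runs away from $x_0$.

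**Assumption 2** $\displaystyle\lim_{K\to\infty}\liminf_{\delta\to0}\mathbb E[\min\{y(\delta)^2,K\}]=2\sigma^2$.

Under Assumption 1, this holds if $\hat f(x)$ converges in distribution to $\hat f(x_0)$ as $x\to x_0$, since the inner limit is then $\mathbb E[\min\{y(0)^2,K\}]$. It also holds if $\mathbb E|\hat f(x)|^p$ is bounded near $x_0$ for some $p>2$, since $y^2-\min\{y^2,K\}\le K^{1-p/2}|y|^p$.

## 3 THE TWO-STAGE PROCEDURE AND ITS REPAIRS

Fix $0<\lambda<1$, and put $n_1=\lfloor\lambda n\rfloor$ and $n_2=n-n_1$. As in the original theorem, the pilot perturbations have variance $\Sigma_0=\Theta(n_1^k)$ with $-1/3<k<0$. We keep these choices throughout and write $h=\sqrt{\Sigma_0}$, so that

$$h\to0\text{ at a polynomial rate in }n_1,\qquad n_1h^6\to\infty. \tag{4}$$

Given estimates $\widehat B$ and $\widehat\sigma^2$, the plug-in perturbation size and its clipped version are

$$\widehat\delta=\left(\frac{\widehat\sigma^2}{4n_2\widehat B^2}\right)^{1/6},\qquad \widetilde\delta=\min\left\{h,\ \max\{n_2^{-1/2},\widehat\delta\}\right\}, \tag{5}$$

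where $\widehat\delta=\infty$ if $\widehat B=0$. We take $n$ large enough that $n_2^{-1/2}<h$. Clipping adds no tuning parameter. The upper limit is the pilot's own scale, and the lower limit is the scale at which the variance of CFD no longer vanishes.

> **Algorithm 1:** EM-CFD (Li and Lam 2020), with optional clipping
>
> **E-stage:** Draw $\delta_1,\dots,\delta_{n_1}$ independently from $N(0,h^2)$ and observe $y_i=y(\delta_i)$. Compute $\widehat B$ and $\widehat\sigma^2$ from (6) and (8) below.
>
> **M-stage:** Set $\delta=\widehat\delta$ (original) or $\delta=\widetilde\delta$ (clipped). Return the average $\widehat\theta_{\rm EM}$ of $n_2$ new copies of $y(\delta)/(2\delta)$.

To avoid Assumption 2, one may use a *split E-stage*. It computes $\widehat B$ as above from $\lceil n_1/2\rceil$ pairs. The remaining pilot pairs are run at perturbation zero and used for $\widehat\sigma^2$.

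## 4 BOUNDING THE PARAMETER ESTIMATES

Define

$$U=\widehat\sigma^2/\sigma^2,\qquad V=\widehat B^2/B^2.$$

For each of these we need an upper bound on the mean and a bound on the lower tail. For a split E-stage, read $n_1$ in this section as the size of the relevant half, which changes only constants.

We first set aside atypical pilot designs. Let $Z_i=\delta_i/h$, $M_j=n_1^{-1}\sum_iZ_i^j$ and $\Delta=M_6-M_4^2/M_2$, and consider the event

$$G=\left\{\max_i|\delta_i|\le\sqrt h,\quad M_6\le16,\quad\Delta\ge1\right\}.$$

The first condition fails with probability at most $2n_1e^{-1/(2h)}$. The other two hold whenever $(M_2,M_4,M_6)$ lies in a fixed small neighborhood of its mean $(1,3,15)$. Hence (4) and Chebyshev's inequality give $\mathbb P(G^c)=O(1/n_1)$.

A subscript $Z$ will denote conditioning on $Z_1,\dots,Z_{n_1}$. Because $\max_i|\delta_i|\le\sqrt h\to0$ on $G$, the estimates in (1) apply to the $y_i$ uniformly over $i$ and over designs in $G$.

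The least-squares estimate of $B$, from regressing $y_i$ on $(2\delta_i,2\delta_i^3)$, is

$$\widehat B=\sum_ia_iy_i,\qquad a_i=\frac{Z_i^3-(M_4/M_2)Z_i}{2n_1h^3\Delta}. \tag{6}$$

This is equation (2) of Li and Lam (2020) in different notation. Substitution shows that

$$\sum_ia_i\delta_i=0,\qquad 2\sum_ia_i\delta_i^3=1,\qquad\sum_ia_i^2=\frac1{4n_1h^6\Delta}. \tag{7}$$

These identities give the two bounds for $V$.

**Theorem 1** Suppose Assumption 1 and (4) hold. For each fixed $0<c<1$,

$$\mathbb E[V\mathbf 1_G]\le1+o(1),\qquad\mathbb P(V<c)=O\left(1/(n_1h^6)\right).$$

*Proof.* By (1), (7) and the Cauchy-Schwarz inequality, uniformly on $G$,

$$|\mathbb E_Z[\widehat B]-B|\le o(1)\sum_i|a_i||\delta_i|^3\le o(1)\sqrt{\frac{M_6}{4\Delta}}=o(1),$$

$$Var_Z(\widehat B)=(2\sigma^2+o(1))\sum_ia_i^2=O\left(1/(n_1h^6)\right).$$

Thus $\mathbb E_Z[V]=1+o(1)$ on $G$, which proves the first claim. If $V<c$, then $|\widehat B-B|>(1-\sqrt c)|B|$. The second claim follows by applying Chebyshev's inequality to each design in $G$ and adding $\mathbb P(G^c)$. □

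The variance estimate is

$$\widehat\sigma^2=\frac1{2(n_1-1)}\sum_i(y_i-\bar y)^2,\qquad\bar y=\frac1{n_1}\sum_iy_i. \tag{8}$$

Its lower tail can be bounded without fourth moments, because truncation only decreases a sum of squares.

**Theorem 2** Suppose Assumption 1 and (4) hold, and that either Assumption 2 holds or the E-stage is split. For each fixed $0<c<1$,

$$\mathbb E[U\mathbf 1_G]\le1+o(1),\qquad\mathbb P(U<c)=O(1/n_1).$$

*Proof.* For every $K>0$,

$$\frac1{n_1}\sum_i\min\{y_i^2,K\}-\bar y^2\ \le\ 2\widehat\sigma^2\ \le\ \frac1{n_1-1}\sum_iy_i^2.$$

On $G$ we have $\mathbb E_Z[y_i]=o(1)$ and $\mathbb E_Z[y_i^2]=2\sigma^2+o(1)$, so the right inequality proves the first claim.

Let $\eta=2(1-c)\sigma^2/3$. Fix $K$ such that, for all large $n$, we have $\mathbb E_Z[\min\{y_i^2,K\}]\ge2\sigma^2-\eta$ on $G$ for every $i$. Assumption 2 provides such a $K$. For a split E-stage the $y_i$ are copies of $y(0)$, and monotone convergence provides it.

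On $G$, both the truncated average and $\bar y$ have conditional variance $O(1/n_1)$. By Chebyshev's inequality, except with conditional probability $O(1/n_1)$, the truncated average is at least $2\sigma^2-2\eta$ and $\bar y^2\le\eta$. The left inequality then gives $2\widehat\sigma^2\ge2\sigma^2-3\eta=2c\sigma^2$. Adding $\mathbb P(G^c)$ completes the proof. □

## 5 MATCHING THE ORACLE PERFORMANCE

We can now prove the corrected theorem. Statements (9) and (11) below, read with $\delta=\widehat\delta$ and without conditioning, are the two assertions of the original theorem.

**Theorem 3** Suppose Assumption 1 holds, and that either Assumption 2 holds or the E-stage is split. Run Algorithm 1 with $0<\lambda<1$ and $\Sigma_0=\Theta(n_1^k)$, $-1/3<k<0$. Let $\mathrm{MSE}_{\rm EM}=\mathbb E[(\widehat\theta_{\rm EM}-\theta)^2]$.

(a) For the clipped choice $\delta=\widetilde\delta$, as $n\to\infty$,

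$$\mathrm{MSE}_{\rm EM}=\left(\left(\mathbb E[B\delta^2]\right)^2+\mathbb E\left[\frac{\sigma^2}{2n_2\delta^2}\right]+Var(B\delta^2)\right)(1+o(1)) \tag{9}$$

and

$$n^{2/3}\,\mathrm{MSE}_{\rm EM}\to C_*(1-\lambda)^{-2/3}. \tag{10}$$

Consequently,

$$\lim_{\lambda\to0}\lim_{n\to\infty}n^{2/3}\left|\mathrm{MSE}_{\rm EM}-\mathrm{MSE}_{\rm opt}\right|=0. \tag{11}$$

(b) The event $A=\{n_2^{-1/2}\le\widehat\delta\le h\}$ has probability tending to one. For the original choice $\delta=\widehat\delta$, statements (9)–(11) hold with all expectations and variances, including the MSE, conditioned on $A$.

*Proof.* Write $R=R_{n_2}$ and $Q=Q_{n_2}$. Let $\delta_*=(\sigma^2/(4n_2B^2))^{1/6}$ be the minimizer of $Q$, so that $\widehat\delta=\delta_*(U/V)^{1/6}$.

(a) Given the E-stage, the MSE is $R(\widetilde\delta)$. Since $\widetilde\delta\le h\to0$, (2) gives $\mathrm{MSE}_{\rm EM}=(1+o(1))\,\mathbb E[Q(\widetilde\delta)]$. This is (9), whose first and third terms add up to $\mathbb E[B^2\delta^4]$.

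Fix $0<c<1$. By (5), the following inequalities hold for every outcome:

$$\begin{aligned}
\widetilde\delta^{\,4}&\le\delta_*^4\,(U\mathbf 1_G/c)^{2/3}+n_2^{-2}+h^4\,\mathbf 1_{G^c\cup\{V<c\}},\\
\widetilde\delta^{\,-2}&\le\delta_*^{-2}\,(V\mathbf 1_G/c)^{1/3}+h^{-2}+n_2\,\mathbf 1_{G^c\cup\{U<c\}}.
\end{aligned}$$

Indeed, when the last indicator in a line equals one, use $n_2^{-1/2}\le\widetilde\delta\le h$. Otherwise, use $\min\{\widehat\delta,h\}\le\widetilde\delta\le\max\{\widehat\delta,n_2^{-1/2}\}$.

Take expectations. Jensen's inequality and Theorems 1 and 2 give

$$\begin{aligned}
\mathbb E[\widetilde\delta^{\,4}]&\le(c^{-2/3}+o(1))\,\delta_*^4+n_2^{-2}+O\left(1/(n_1h^2)\right),\\
\mathbb E[\widetilde\delta^{\,-2}]&\le(c^{-1/3}+o(1))\,\delta_*^{-2}+h^{-2}+O(n_2/n_1).
\end{aligned} \tag{12}$$

Both $n_1$ and $n_2$ are of order $n$, and $h^{-2}=o(n^{1/3})$ by (4). The remainders are therefore $o(n^{-2/3})=o(\delta_*^4)$ in the first line and $o(n^{1/3})=o(\delta_*^{-2})$ in the second. Together with (3), this yields

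$$Q(\delta_*)\le\mathbb E[Q(\widetilde\delta)]\le(c^{-2/3}+o(1))\,Q(\delta_*).$$

Letting $n\to\infty$ and then $c\uparrow1$ shows that $\mathbb E[Q(\widetilde\delta)]=C_*n_2^{-2/3}(1+o(1))$. This proves (10), and hence (11).

(b) Outside $A$, the clipped size $\widetilde\delta$ equals $h$ or $n_2^{-1/2}$, so $Q(\widetilde\delta)\ge\min\{B^2h^4,\sigma^2/2\}$. Markov's inequality and (4) give $\mathbb P(A^c)=O(n^{-2/3}h^{-4})\to0$. On $A$ we have $\widehat\delta=\widetilde\delta$, and thus

$$Q(\delta_*)\le\mathbb E[Q(\widehat\delta)\mid A]\le\frac{\mathbb E[Q(\widetilde\delta)]}{\mathbb P(A)}=(1+o(1))\,Q(\delta_*).$$

Since $A$ is determined by the E-stage, (2) shows that the MSE given $A$ is $(1+o(1))\,\mathbb E[Q(\widehat\delta)\mid A]$. Statements (9)–(11) follow as in (a). □

Part (b) also locates the possible failure of the unclipped scheme. Under the hypotheses of Theorem 3, whenever that scheme is well defined, its unconditional MSE satisfies (10) if and only if $\mathbb E[(\widehat\theta_{\rm EM}-\theta)^2\mathbf 1_{A^c}]=o(n^{-2/3})$.

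The same proof permits a vanishing pilot fraction, the regime emphasized by Li et al. (2026). If $n_1=o(n)$ and $n_1^{1+k}/n^{2/3}\to\infty$, the remainders in (12) are still negligible. The clipped scheme then satisfies $\mathrm{MSE}_{\rm EM}/\mathrm{MSE}_{\rm opt}\to1$.

## 6 COUNTEREXAMPLES

This section shows that neither repair can simply be omitted. Both counterexamples take $f(x)=x^3$, $x_0=0$ and $\sigma^2(x)\equiv1$, so they satisfy the hypotheses of the original theorem. For this model $B=1$ and $R=Q$ exactly.

The original proof passes from consistency of $\widehat B$ to convergence of expectations that involve negative powers of $|\widehat B|$. That step fails even for Gaussian noise.

**Proposition 1** Let $f$ be continuous, let the noise be Gaussian with a constant positive variance, and use the original E-stage with $n_1\ge3$. Then $\mathbb E[\widehat\delta^{\,4}]=\infty$. In particular, for $f(x)=x^3$, $x_0=0$ and unit variance, the unclipped scheme has $\mathrm{MSE}_{\rm EM}=\infty$, and (11) fails.

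*Proof.* Condition on the design, for which $\Delta>0$ almost surely. The vector $(y_1,\dots,y_{n_1})$ has a continuous positive density, and $\widehat B$ is a nonzero linear function of it. The kernel of this function has dimension at least two, so it contains a vector whose coordinates are not all equal. On a small ball around that vector, both $\widehat\sigma^2$ and the density are bounded below by positive constants.

On this ball, $\widehat\delta^{\,4}$ is at least a positive multiple of $|\widehat B|^{-4/3}$. Its integral diverges, because $\int_0^1t^{-4/3}\,dt=\infty$. For the cubic, $\mathrm{MSE}_{\rm EM}=\mathbb E[Q(\widehat\delta)]\ge\mathbb E[\widehat\delta^{\,4}]$. □

The MSE is also infinite in Example 2 of Li and Lam (2020), a quintic with Gaussian noise. There the squared bias is $(B\delta^2+22\delta^4)^2$, which exceeds $\delta^4$ for large $\delta$. By Theorem 3(b), the outcomes responsible have vanishing probability, so a simulation study need not reveal them.

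The second counterexample places all the variance in events too rare for the pilot to observe.

**Proposition 2** There is a model with $f(x)=x^3$, $x_0=0$ and $\sigma^2(x)\equiv1$ in which, under the original E-stage, both $n^{2/3}R(\widehat\delta)$ and $n^{2/3}R(\widetilde\delta)$ tend to infinity in probability. Thus both parts of Theorem 3 can fail if Assumption 2 is dropped and the E-stage is not split.

*Proof.* Let $p(x)=e^{-1/|x|}$ for $x\ne0$, and let $p(0)=1$. Let the noise at $x$ take each of the values $\pm p(x)^{-1/2}$ with probability $p(x)/2$, and be zero otherwise. It has mean zero and variance one.

For a design in $G$, the probability that some pilot run has nonzero noise is at most $2n_1e^{-1/\sqrt h}\to0$. So, with probability tending to one, $G$ holds and $y_i=2\delta_i^3$ for all $i$. On this event, (7) gives $V=1$ and (8) gives $U\le4h^3$. Hence both $\widehat\delta$ and $\widetilde\delta$ are $o(n^{-1/6})$, uniformly on the event. The claim follows from $R(\delta)\ge1/(2n_2\delta^2)$. □

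## 7 CONCLUSION

The optimality theorem for EM-CFD is false as originally stated. Under Assumption 1, together with either Assumption 2 or a split E-stage, all its conclusions hold after clipping the perturbation size or conditioning on the event that no clipping occurs. The proof uses the pilot only through one mean bound and one lower-tail bound for each estimate. It therefore applies to any other pilot design that satisfies the bounds of Section 4.
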